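# Worst-case Linear Optimization under Box Uncertainty Is Hard to Approximate within $r^{2/5-\epsilon}$ under Randomized ETH, with Bounds for $\ell_p$ Uncertainty, $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study worst-case linear optimization (WCLO) in which the right-hand side depends on $r$ parameters lying in an $\ell_p$-ball, where $p>2$ is rational or $p=\infty$. Let $q$ be the conjugate exponent of $p$. First, assuming the randomized exponential time hypothesis (ETH), we prove that for no $\epsilon>0$ can the optimal value be approximated in polynomial time within the ratio $r^{\alpha(q)-\epsilon}$, where
$$\alpha(q)=\min\left\{\frac{2}{q+4},\ \frac{4-q}{4+4q-q^2}\right\}.$$
For box uncertainty the exponent is $2/5$. The hard instances have zero nominal right-hand side, and their size is superpolynomial in $r$ but at most $2^{r^{o(1)}}$. Second, for zero nominal right-hand side and a nonempty bounded dual feasible set with $N$ inequalities, we give a randomized algorithm with ratio $O(r^{1/(2q)}\log^{1/4}N)$. The two exponents do not coincide, but they differ by at most $1/93$ when $2<p\le3$.

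*Key words:* worst-case linear optimization; norm maximization; box uncertainty; hardness of approximation; computational complexity.

## 1. Introduction

Many linear optimization (LO) models allow a decision to be taken after uncertain data have been observed. Evaluating such a model requires finding the data for which the best response is most expensive. This task occurs in adjustable robust optimization (cf. Ben-Tal et al. (2004)) and in the stress testing of financial networks (cf. Luo et al. (2021)).

This paper concerns the problem
$$(\mathrm{WCLO}_p)\qquad \max_{\|u\|_p\le1}V(u),\qquad V(u):=\min\{c^Tx:\ Ax\le Qu+b_0,\ x\ge0\},$$
with rational data $A\in\mathbb R^{m\times n}$, $Q\in\mathbb R^{m\times r}$, $c$ and $b_0$, where $r\le m$. We put $N=m+n$ and assume throughout that $\mathcal C=\{y: A^Ty\le c,\ y\le0\}$ is nonempty and bounded. LO duality gives $V(u)=\max_{y\in\mathcal C}(Qu+b_0)^Ty$. Hence the optimal value is
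$$\mathrm{OPT}=\max_{y\in\mathcal C}\ \|Q^Ty\|_q+b_0^Ty,\qquad \frac1p+\frac1q=1. \tag{1}$$
An algorithm has *ratio* $\varrho$ if, whenever $b_0=0$, it returns a number in $[\mathrm{OPT}/\varrho,\mathrm{OPT}]$ with probability at least $2/3$.

Mangasarian and Shiau (1986) and Bodlaender et al. (1990) established the NP-hardness of norm maximization over polytopes, and Knauer et al. (2015) studied its parameterized complexity. Luo et al. (2021) proved that $(\mathrm{WCLO}_p)$ is strongly NP-hard for $1<p<\infty$ and NP-hard for $p=\infty$. Concerning approximation, Brieden (2002) excluded every constant ratio for integer $q$ unless P = NP. Recently, Bhattiprolu (2026) excluded the ratio $2^{\log^{1-\epsilon}r}$ for maximizing the Euclidean norm over a section of the $\ell_1$-ball, unless NP has randomized quasi-polynomial algorithms. That bound passes to $q<2$ by embedding $\ell_2$ into $\ell_q$. All these ratios are smaller than any fixed power of $r$.

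Our first goal is a polynomial lower bound for $p>2$. Assuming the randomized ETH, Theorem 1 excludes the ratio $r^{\alpha(q)-\epsilon}$, and in particular $r^{2/5-\epsilon}$ for the box. This hypothesis is stronger than those above, and $N$ is superpolynomial in $r$ in our instances.

Our second goal is to determine how much room is left for improvement. For $1\le q<2$, the randomized ratio $O(\sqrt{r/\log r})$ is available for convex bodies given by an oracle (cf. Brieden et al. (2001), Khot and Naor (2008), Hou and So (2014)). Ben-Tal et al. (2020) obtained smaller exponents for covering models with nonnegative uncertainty. Theorem 2 gives the ratio $O(r^{1/(2q)}\log^{1/4}N)$ without sign conditions. On our hard instances the logarithmic factor is $r^{o(1)}$, so the exponents in Table 1 are comparable.

**Table 1. Exponents of $r$ in the approximation ratio ($b_0=0$)**

| $p$ | $5/2$ | $3$ | $4$ | $\infty$ |
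|---|---|---|---|---|
| Lower bound under randomized ETH | $21/71\approx0.296$ | $10/31\approx0.323$ | $6/17\approx0.353$ | $2/5$ |
| Upper bound | $3/10$ | $1/3$ | $3/8$ | $1/2$ |

The following informal calculation for $q=1$ motivates the reduction. Each entry of $Q^Ty$ will be a sum of terms. Each term is computed from a short summary of a truth assignment, and each summary serves a fraction $1/B$ of the entries. A satisfying assignment gives a norm of about $r$. Without one, fitting the random data gives about $\sqrt{rB}$, and committing to one summary would ordinarily give $r/B$. Balancing the two yields a gap of $r^{1/3}$. We arrange that the terms almost cancel when only one summary is fixed. Two summaries are then needed, and they share only $r/B^2$ entries. The choice $B=r^{1/5}$ now yields the gap $r^{2/5}$.

Several ingredients are classical. We use the local distributions of Sherali and Adams (1990), the set systems of Nisan and Wigderson (1994), the PCP theorem of Dinur (2007), and Maurey's sampling method (cf. Pisier (1981)). Each summary misses one of several inputs, as in the communication model of Chandra et al. (1983). Products of commuting averaging projections and their complements are familiar from Pisier (1982). The algorithm combines affine decision rules (Ben-Tal et al. (2004)) with sign rounding as in Nemirovski et al. (1999).

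Section 2 presents the reduction and the lower bound. Section 3 presents the algorithm, and Section 4 lists the remaining questions. The proofs are collected in the supplement at the end of the paper.

## 2. The Inapproximability of the WCLO Model

In this section, we reduce 3SAT to problem (1) with $b_0=0$ and a fixed rational $q\in[1,2)$.

The randomized ETH asserts that, for some $c_0>0$, no bounded-error randomized algorithm decides 3SAT on $n'$ variables in time $O(2^{c_0n'})$. We use two known results.

- By the sparsification lemma of Impagliazzo et al. (2001), the hypothesis also excludes time $2^{o(m')}$, where $m'$ is the number of clauses.
- By Dinur (2007), a formula with $m'$ clauses can be converted in polynomial time into a 3SAT formula $\Psi$ with at most $L=m'(\log m')^{O(1)}$ variables and clauses. If the original formula is satisfiable, so is $\Psi$. Otherwise, every assignment violates at least a fraction $\eta_0$ of the clauses of $\Psi$, where $\eta_0>0$ is an absolute constant.

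Define the exponents
$$\theta=1-\frac q2,\qquad \beta=\max\{\theta,\,1-\theta-\theta^2\},\qquad \gamma=\frac{\beta+\theta}{q},\qquad \zeta=2\gamma-\theta=\beta+2\theta\gamma .$$
Since $\beta+\theta\ge1-\theta^2$ and $q=2(1-\theta)$, we have $2\gamma\ge1+\theta$. Direct substitution now gives
$$\zeta\ge\max\{1,\beta+\theta\},\qquad \frac{\gamma}{\beta+2\gamma}=\alpha(q). \tag{2}$$

Fix a positive integer $t$, and let $L$ be large. Put $k=\lceil(\log_2L)^{1/4}\rceil$, choose a prime $P\in[2^k,2^{k+1}]$, and set
$$T=k^5,\qquad M=P^{2T}=2^{\Theta(k^6)},\qquad r=\lceil M^{t(\beta+2\gamma)}\rceil .$$
We write $f\lesssim g$ if $f\le M^{o(1)}g$ as $L\to\infty$, with $q$ and $t$ fixed. In particular, $L,P,T^T\lesssim1$.

### 2.1. An Auxiliary Function

Give $G=\mathbb F_P^{2T}$ the uniform probability measure, and use it to define norms of functions on $G$. For $v\in\mathbb F_P$, let
$$\ell_v=(1,v,\dots,v^{2T-1}),\qquad (\mathsf A_vf)(Y)=\frac1P\sum_{a\in\mathbb F_P}f(Y+a\ell_v).$$
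Any $2T$ of the vectors $\ell_v$ are linearly independent, and the $\mathsf A_v$ are commuting orthogonal projections. Define
$$\Delta=P^T\mathbf 1_{\{0\}},\qquad F=\prod_{v}(\mathsf I-\mathsf A_v)\Delta,\qquad \varphi=\Delta-F.$$

**Lemma 1.** *The function $\varphi$ has the following properties.*

(i) *$\|\varphi\|_2\le1$, and $\varphi=\sum_vX_v$ for functions with $\mathsf A_vX_v=X_v$ and $\|X_v\|_2\le1$.*

(ii) *$\mathsf A_v\varphi$ equals $P^{T-1}$ on the line $\mathbb F_P\ell_v$ and vanishes elsewhere.*

(iii) *$\|\varphi\|_1\ge\frac14T^{-T}-P^{-T}\ge M^{-o(1)}$.*

Thus $\varphi$ is a sum of functions that each ignore one direction. Yet averaging over any one of these directions reduces its $1$-norm to $M^{-1/2}$. This is the cancellation described in the introduction.

### 2.2. The Feasible Set

Choose a prime $\pi\in[k,2k]$. Let $[h]$ be a set of *modes*, consisting of the points of $\mathbb F_\pi^2$ and $\lceil(\beta/\theta-1)\pi\rceil$ extra elements. Assign to each $v\in\mathbb F_P$ a different polynomial over $\mathbb F_\pi$ of degree less than $\lceil(k+1)/\log_2\pi\rceil$. Let $S_v\subset[h]$ consist of its graph and all the extra modes. Two graphs share $o(\pi)$ points. With $s=\lceil M^{\theta/\pi}\rceil$, we therefore have
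$$s^{|S_v|}=M^{\beta+o(1)},\qquad s^{|S_u\setminus S_v|}=M^{\theta+o(1)}\quad(u\ne v). \tag{3}$$
Put $d=2^k$, $R=d^h$ and $R'=2^{h+1}R$. Since $h=O(k^2)$ and $\log s=\Theta(k^5)$,
$$R'=L^{o(1)},\qquad R'\le s,\qquad (R')^h\lesssim1,\qquad s^h=2^{O(k^7)}. \tag{4}$$

For every mode $o$ and every $l\in[s]$, draw a vector $\nu_{o,l}$ uniformly and independently from $\{1,\dots,s^{3h}\}^d$. For $B\subseteq[h]$, call a subset of $[s]^B$ a *matching* if any two of its points differ in every coordinate.

**Lemma 2.** *With probability $1-o(1)$, the following holds for every nonempty $B\subseteq[h]$. As $\xi$ ranges over any matching of size $2R$ in $[s]^B$, the tensors $\bigotimes_{o\in B}\nu_{o,\xi_o}$ span $(\mathbb R^d)^{\otimes B}$.*

After adding dummy variables, arrange the variables of $\Psi$ in $\lceil L/R\rceil$ *columns*. Each column is an array with $h$ modes of length $d$. Contracting an array with $\nu\in\mathbb R^d$ along a mode means taking the linear combination of its $d$ layers in that mode with coefficients $\nu$. We allow two kinds of queries to a 0–1 assignment.

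- A *column query* returns one column.
- The *slice query* $(o,l)$ returns the contractions of all columns with $\nu_{o,l}$ along mode $o$.

A set $U$ of queries is *local* if it contains at most $3\lceil\sqrt L\rceil$ columns and at most $th$ slices. A tuple $\sigma$ of answers to $U$ is *admissible* if it comes from some 0–1 assignment that satisfies every clause whose variables all lie in the columns of $U$.

Introduce a variable $\mu(U,\sigma)\ge0$ for every local $U$ and admissible $\sigma$, and impose
$$\mu(\emptyset)\le1,\qquad \sum_{\sigma\text{ extends }\sigma'}\mu(U,\sigma)=\mu(U',\sigma')\quad (U'\subsetneq U). \tag{5}$$
With $y=-\mu$, this is a nonempty bounded set of the form $\mathcal C$. We add variables fixed at zero if needed to ensure $m\ge r$.

A solution with $\mu(\emptyset)=1$ is called a *pseudo-distribution*. Every nonzero solution is a pseudo-distribution multiplied by a scalar in $(0,1]$.

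For a point $\xi\in[s]^h$ and a set $D\subsetneq[h]$, let $g_D(\xi)$ be the result of contracting all columns with $\nu_{o,\xi_o}$ along every mode $o\notin D$. It can be computed from any one slice $(o,\xi_o)$ with $o\notin D$. By (5), it has a well-defined law under a pseudo-distribution. Call one of its values *heavy* if it has probability at least $2^{-k^8}$, and *light* otherwise.

**Lemma 3.** *Suppose that $\Psi$ is unsatisfiable, that the conclusion of Lemma 2 holds, and that $\mu$ is a pseudo-distribution. Then there are a set $J$ of at most $3\lceil\sqrt L\rceil$ columns and a set of good answers to $J$, of total probability $1-2^{-\Omega(\sqrt L)}$, with the following property.*

*Each good answer $\sigma$ has associated sets $E_o\subseteq[s]$, $o\in[h]$, of size $R'$. Write $D(\xi)=\{o:\xi_o\in E_o\}$. If $D(\xi)\ne[h]$, then $g_{D(\xi)}(\xi)$ has a light value in every admissible extension of $\sigma$ containing a slice $(o,\xi_o)$ with $o\notin D(\xi)$.*

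### 2.3. The Reduction Algorithm

We group the quantities $g_D(\xi)$ into *symbols*:
$$a_*(\xi)=\big(g_D(\xi): D\text{ contains no }S_u\big),\qquad a_v(\xi)=\big(g_D(\xi): D\text{ contains }S_v\text{ and no other }S_u\big).$$
The slices $(o,\xi_o)$ with $o\in S_v$ determine $a_*(\xi)$ and every $a_u(\xi)$ with $u\ne v$. Consequently, the slices with $o\in S_u\cup S_v$ determine all the symbols when $u\ne v$.

**Algorithm 1 (The Reduction).**

**Input:** The formula $\Psi$.

**Output:** An instance of (1) with $b_0=0$.

**Step 0** Draw the vectors $\nu_{o,l}$ and form the system (5).

**Step 1** Draw independent *seeds* $\omega_1,\dots,\omega_r$. A seed consists of the following independent, uniformly random objects for each *factor* $i\in[t]$:

- a point $\xi_i\in[s]^h$;
- a function from values of $a_*$ to $\{-1,1\}$;
- for each $v$, a function $H_{i,v}$ from values of $(a_*,a_v)$ to $\mathbb F_P$.

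**Step 2** Given a seed and answers to all the slices $(o,\xi_{i,o})$, let $\chi_i$ be the sign assigned to $a_*(\xi_i)$ in factor $i$, and put
$$Y_i=\sum_vH_{i,v}\big(a_*(\xi_i),a_v(\xi_i)\big)\,\ell_v .$$

**Step 3** Let $U_j$ be the set of these slices for $\omega_j$. In column $j$ of $Q$, place the value of $-\prod_i\chi_i\varphi(Y_i)$ on $\sigma$ in row $(U_j,\sigma)$, and zero in all other rows.

For a pseudo-distribution $\mu=-y$, the construction gives
$$(Q^Ty)_j=\mathbb E_\mu\prod_{i=1}^t\chi_i\varphi(Y_i),\quad\text{computed with the seed }\omega_j. \tag{6}$$

**Proposition 1.** *Algorithm 1 runs in time $2^{O(Lk^9/2^k)}$. If $\Psi$ is satisfiable, then $\mathrm{OPT}\ge r^{1/q}M^{-o(1)}$ with probability $1-o(1)$.*

### 2.4. The Unsatisfiable Case

Fix a pseudo-distribution and apply Lemma 3. Given a good $\sigma$, define the *state* of $\xi$ to be $\{v:S_v\subseteq D(\xi)\}$. If this set has more than two elements, keep only the first two. According to the state, we split $\varphi$ into the functions $f$ listed in Table 2. The last four columns of the table are used in the estimates below.

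**Table 2. The decomposition of $\varphi$**

| Type | State | $f$ | Pinned modes | Free modes | $w$ | $C$ |
|---|---|---|---|---|---|---|
| 1 | $\emptyset$ | $X_v$, for each $v$ | none | $S_v$ | $\lambda^{-2}$ | $M^\beta$ |
| 2 | $\{v\}$ | $\varphi-\mathsf A_v\varphi$ | $S_v$ | $S_{v+1}\setminus S_v$ | $M^{-\beta}\lambda^{-2}$ | $M^\theta$ |
| 3 | $\{v\}$ | $\mathsf A_v\varphi$ | $S_v$ | none | $M^{-\beta}\lambda^{-2}$ | $1$ |
| 4 | $\{u,v\}$ | $\varphi$ | $S_u\cup S_v$ | none | $M^{-\beta-\theta}\lambda^{-2}$ | $1$ |

Put $\bar f=|f|$, except in type 2, where $\bar f(Y)=\max_a|f(Y+a\ell_v)|$. Partition the support of $\bar f$ into the level sets
$$\Gamma=\{0<\bar f\le1\}\quad(\lambda=1),\qquad \Gamma=\{\lambda/2<\bar f\le\lambda\}\quad(\lambda=2,4,\dots),$$
and discard the empty ones. Since $\|f\|_2\le1$, these sets have the following properties.

- We always have $\lambda\le2\sqrt M$. In type 3, also $\lambda\ge\sqrt M/P$ by Lemma 1(ii).
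- The density of $\Gamma$ is at most $4P\lambda^{-2}$ in type 2, and at most $4\lambda^{-2}$ otherwise.
- In types 1–3, $\Gamma$ is invariant under translation by $\ell_v$.

A *pattern* chooses, for each factor $i$, a state, a function $f_i$ belonging to that state, and a level set $\Gamma_i$. This fixes $\lambda_i$, $w_i$ and $C_i$. The number of patterns is $\lesssim1$.

Fix a pattern. Let $I_1$ be its set of factors of type 1, and write $\Lambda_I=\prod_{i\in I}\lambda_i$ and $\Lambda=\Lambda_{[t]}$. For a seed $\omega$, consider the local distribution on $J$ and the slices of $\omega$. Let $\mathcal E$ be the event that $\sigma$ is good, every $\xi_i$ has the chosen state, and every $Y_i$ lies in $\Gamma_i$. Define
$$z(\omega)=\Lambda^{-1}\,\mathbb E_\mu\Big[\mathbf 1_{\mathcal E}\prod_i\chi_if_i(Y_i)\Big],\qquad \bar z(\omega)=\Pr\nolimits_\mu(\mathcal E).$$
Then $|z|\le\bar z\le1$. The next lemma holds even though $\mu$ may depend on the seeds.

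**Lemma 4.** *Suppose that $\Psi$ is unsatisfiable and the conclusion of Lemma 2 holds. With probability $1-o(1)$ over the seeds, the following is true for all pseudo-distributions, all patterns, and all powers of two with $r^{-2}\le\delta\le\delta'\le1$. The number $\tau$ of indices $j$ with $|z(\omega_j)|\ge\delta$ and $\delta'\le\bar z(\omega_j)\le2\delta'$ satisfies:*

(a) *$\tau\delta'\lesssim M^{\beta|I_1|}+r\prod_iw_i$;*

(b) *$\tau\delta'\lesssim M^{\beta|I|}$ for every $I\subseteq I_1$ with $\delta'\ge100\cdot4^t\Lambda_I^{-2}$;*

(c) *$\tau\delta^2\lesssim\delta'\prod_iC_i$, provided that some factor has type 1 or 2.*

Combining the three estimates gives the following bound.

**Proposition 2.** *If $\Psi$ is unsatisfiable, then $\mathrm{OPT}^q\lesssim M^{t\zeta+1}$ with probability $1-o(1)$.*

Propositions 1 and 2 lead to our main result.

**Theorem 1.** *Assume the randomized ETH. Fix $\epsilon>0$, and let $p>2$ be rational or $p=\infty$. Then no randomized polynomial-time algorithm for $(\mathrm{WCLO}_p)$ has ratio $r^{\alpha(q)-\epsilon}$, where*
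$$\alpha(q)=\min\left\{\frac{2}{q+4},\ \frac{4-q}{4+4q-q^2}\right\}.$$
*In particular, the ratio $r^{2/5-\epsilon}$ is impossible for $(\mathrm{WCLO}_\infty)$. This holds even if $b_0=0$, the entries of $A$ and $c$ lie in $\{0,\pm1\}$, the entries of $Q$ are integers in $[-r,r]$, and $\log N=r^{o(1)}$.*

## 3. An Approximation Algorithm for (WCLO$_p$)

In this section, we complement Theorem 1 with an algorithm that solves only LO problems. The notation is independent of Section 2.

Write $\mathcal C=\{y:a_i^Ty\le e_i,\ i=0,\dots,N\}$, including the trivial inequality with $a_0=0$ and $e_0=1$. Let $\psi$ be the piecewise linear interpolant of $x^2$ at the multiples of $1/r$, and put
$$\mathcal D=\Big\{v\in[-1,1]^r:\sum_j\psi(v_j)\le1\Big\}.$$
This symmetric polytope has a linear description of polynomial size with auxiliary variables. Since $x^2\le\psi(x)\le x^2+1/(4r^2)$, it lies between the Euclidean balls of radii $1/2$ and $1$.

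Let $H=\lceil\sqrt{2\ln(32(N+1))}\rceil$ and $\kappa=1/(4H\lceil r^{1/p}\rceil)$. Consider the LO problem
$$\min\Big\{\sum_i\lambda_ie_i:\ \sum_i\lambda_ia_i=b_0,\ \ \sum_ia_iv_i^T=\kappa Q,\ \ \sum_ie_iv_i=0,\ \ \lambda_i\ge0,\ \ v_i\in\lambda_i\mathcal D\Big\} \tag{7}$$
and its dual
$$\max_{y_0,Y,\eta}\Big\{b_0^Ty_0+\kappa\operatorname{Tr}(Q^TY):\ a_i^Ty_0+\max_{v\in\mathcal D}v^T(Y^Ta_i-e_i\eta)\le e_i\ \text{ for all } i\Big\}. \tag{8}$$

**Algorithm 2 (The Scenario Search).**

**Input:** $A,Q,c,b_0$.

**Output:** A scenario $u^*$ with $\|u^*\|_p\le1$.

**Step 0** Solve (7) and (8). Set $Z=Q^TY$ and $w_i=Y^Ta_i-e_i\eta$.

**Step 1** Draw uniform vectors $g\in\{-1,1\}^r$ until $\|Zg\|_1\ge\frac12\operatorname{Tr}Z$ and $|w_i^Tg|\le H\|w_i\|_2$ for all $i$. Set $u=\operatorname{sign}(Zg)/\lceil r^{1/p}\rceil$.

**Step 2** Among $u$, $-u$, and the points $u_i=-v_i/\lambda_i$ with $\lambda_i>0$, return one with the largest value of $V$.

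**Theorem 2.** *Let $p>2$ be a fixed rational number or $p=\infty$, and let $\mathcal C$ be nonempty and bounded. Algorithm 2 runs in expected polynomial time, and*
$$V(u^*)\ge\max_{\|u\|_p\le1/\varrho}V(u)\qquad\text{for some }\varrho=O\big(r^{1/(2q)}\log^{1/4}N\big).$$
*In particular, it has ratio $\varrho$ when $b_0=0$.*

For $2<p\le4+2\sqrt2$, the exponents in Theorems 1 and 2 differ by
$$\frac1{2q}-\alpha(q)=\frac{(2-q)^2}{2q(4+4q-q^2)}.$$
This difference is at most $1/93$ for $p\le3$, and it vanishes to second order as $p\to2$.

## 4. Conclusions

Under the randomized ETH, we have shown that $(\mathrm{WCLO}_p)$ is hard to approximate within an explicit power of $r$ for rational $p>2$ and for $p=\infty$. For box uncertainty the exponent is $2/5$. We have also given a randomized algorithm with exponent $1/(2q)$ for $b_0=0$.

We have not determined the exact exponent, which for the box lies between $2/5$ and $1/2$ under this hypothesis. Our argument also leaves open whether the same lower bounds hold under P $\ne$ NP alone, or when $N$ is polynomial in $r$.

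## Supplement: Proofs

### S.1. Proof of Lemma 1

We have $\|\Delta\|_2=1$, and $\varphi$ is an orthogonal projection of $\Delta$. Order $\mathbb F_P$ arbitrarily and put
$$X_v=\mathsf A_v\prod_{u<v}(\mathsf I-\mathsf A_u)\Delta .$$
Each $X_v$ is also an orthogonal projection of $\Delta$, and their sum telescopes to $\varphi$. This proves (i). Since $\mathsf A_vF=0$, we have $\mathsf A_v\varphi=\mathsf A_v\Delta$, which proves (ii).

For (iii), expanding the product that defines $F$ gives
$$F(0)=P^T\sum_{I\subseteq\mathbb F_P}(-1)^{|I|}P^{-\min\{|I|,2T\}} .$$
By inclusion–exclusion, the sum is the probability that a uniform polynomial of degree less than $2T$ has no root in $\mathbb F_P$. By the Bonferroni inequality, it is at least
$$\binom P2P^{-2}-\binom P3P^{-3}=\frac{1-P^{-2}}3\ge\frac14 .$$

Let $\mathcal W$ be the set of linear combinations of the $\ell_v$ with exactly $T$ nonzero coefficients. These combinations are distinct, because any $2T$ of the $\ell_v$ are independent. The operator $P\mathsf A_v-\mathsf I$ sums over the nonzero translations along $\ell_v$, and it maps $F$ to $-F$. Hence
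$$\sum_{Y\in\mathcal W}F(Y)=\sum_{|I|=T}\Big(\prod_{v\in I}(P\mathsf A_v-\mathsf I)F\Big)(0)=(-1)^T\binom PTF(0).$$
It follows that $\|F\|_1\ge\binom PT/(4P^T)\ge\frac14T^{-T}$. Since $\|\Delta\|_1=P^{-T}$, we obtain (iii). ∎

### S.2. Proof of Lemma 2

Fix $B$ and a matching of size $2R$. The corresponding tensors are independent random variables. Each lies in a given proper subspace with probability at most $h/s^{3h}$, by the Schwartz–Zippel lemma applied to a nonzero multilinear form.

The ambient dimension is at most $R$. So if the tensors fail to span, at least $R$ of them lie in the proper subspace spanned by their predecessors. This has probability at most $2^{2R}(h/s^{3h})^R$. There are at most $2^hs^{2hR}$ choices of $B$ and the matching. The total failure probability is therefore at most $2^h(4h/s^h)^R=o(1)$. ∎

### S.3. Proof of Lemma 3

*Choice of $J$.* For a set $J$ of columns, let $\operatorname{col}(J)=\sum_\sigma\mu(J,\sigma)^2$. Suppose that $|J|\le3\lceil\sqrt L\rceil-3$, and condition on an answer $\sigma$ of positive probability.

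Give each variable its more likely conditional value. This assignment violates at least a fraction $\eta_0$ of the clauses. For a violated clause, every admissible answer to its columns gives some variable the other value. Each such answer therefore has conditional probability at most $1/2$.

Thus adding the columns of a uniformly random clause multiplies $\operatorname{col}(J)$ by at most $1-\eta_0/2$ in expectation. After $\lceil\sqrt L\rceil$ steps from the empty set, we obtain a set $J$ with $\operatorname{col}(J)=2^{-\Omega(\sqrt L)}$.

*Good answers.* Let $\sigma$ be an answer to $J$, let $D\subsetneq[h]$, and put $B=[h]\setminus D$. Note that $g_D(\xi)$ depends on $\xi$ only through $\xi_B$. Let $Z_D(\sigma)$ be the set of $\xi_B$ for which the corresponding contraction of $\sigma$ equals the restriction to $J$ of some heavy value of $g_D(\xi)$.

Call $\sigma$ bad if some $Z_D(\sigma)$ contains a matching of size $2R$, and good otherwise. By Lemma 2, a bad answer is determined by $D$, the matching, and one heavy value at each of its points. There are at most $2^{k^8}$ heavy values at a point. Hence the number of bad answers is at most
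$$2^h\big(s^h2^{k^8}\big)^{2R}=2^{L^{o(1)}}.$$
Each answer has probability at most $\sqrt{\operatorname{col}(J)}$. The bad answers therefore have total probability $2^{-\Omega(\sqrt L)}$.

*The sets $E_o$.* For a good $\sigma$, choose a maximal matching in each $Z_D(\sigma)$. Let $E_o$ contain all the $o$-th coordinates that occur in these matchings, and pad it to size $R'$. By maximality, each point of $Z_D(\sigma)$ has $\xi_o\in E_o$ for some $o\notin D$. This cannot happen when $D=D(\xi)$. On the other hand, a heavy value of $g_D(\xi)$ in an admissible extension of $\sigma$ would put $\xi_B$ in $Z_D(\sigma)$. So the value is light. ∎

### S.4. Proof of Proposition 1

A slice answer consists of at most $2L/d$ integers with $O(k^7)$ bits each. A local set contains $O(k^2)$ slices. The names of its queries and its column answers take $L^{1/2+o(1)}$ bits. Thus there are $2^{O(Lk^9/2^k)}$ candidate pairs $(U,\sigma)$.

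To test admissibility, check the queried columns against the clauses and slices, and try all $2^R$ arrays separately for each remaining column. Only the needed entries of the random functions have to be drawn. The running time follows.

If $\Psi$ is satisfiable, fix a satisfying assignment and take the pseudo-distribution concentrated on its answers. For a random seed, $Y_1,\dots,Y_t$ are then independent and uniform on $G$. By (6) and Lemma 1, the numbers $|(Q^Ty)_j|$ are independent, with mean $\|\varphi\|_1^t\ge M^{-o(1)}$ and variance at most $1$. Chebyshev's inequality gives $\|Q^Ty\|_1\ge rM^{-o(1)}$ with probability $1-o(1)$. Hölder's inequality completes the proof. ∎

### S.5. Proof of Lemma 4

We repeatedly use the bound
$$\Pr(X\ge2\,\mathbb EX+a)\le e^{-a} \tag{9}$$
for a binomial variable $X$. It follows from $\mathbb Ee^X\le e^{2\mathbb EX}$.

*A union bound over tests.* A *test* is a set $\mathcal T$ of seeds. The tests below are described by binary strings, under a decoding rule that is fixed before $\omega_1,\dots,\omega_r$ are drawn. By (9), with probability at least $1-\sum_{b\ge L}2^be^{-2b}=1-o(1)$, every test with a description of length $b\ge L$ satisfies
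$$\#\{j:\omega_j\in\mathcal T\}\le2r\Pr\nolimits_\omega(\omega\in\mathcal T)+2b. \tag{10}$$
Here $\omega$ denotes a fresh random seed. Fix seeds for which (10) holds, and then fix $\mu$, a pattern, $\delta$ and $\delta'$. Call the $\tau$ indices in the lemma *relevant*.

*Samples.* Let $I\subseteq[t]$. A sample for $I$ is drawn as follows.

1. Draw the answer $\sigma$ to $J$ from $\mu$. If it is bad, the sample is void. Otherwise, record its sets $E_o$.
2. For each $i\in I$, independently draw $\xi'_{i,o}$ uniformly from $E_o$ for each pinned mode $o$, and uniformly from $[s]$ for each free mode $o$.
3. Draw the answers to the slices $(o,\xi'_{i,o})$ from $\mu$, conditionally on $\sigma$.

By (4) and S.4, the sets $E_o$, the coordinates $\xi'_{i,o}$ and the slice answers take at most $L$ bits in total.

A nonvoid sample *fits* a point $\xi$ in factor $i$ if $\xi$ has the chosen state with respect to the recorded sets $E_o$, and agrees with $\xi'_i$ on the sampled modes. The sample is *active* at a seed if it fits $\xi_i$ for every $i\in I$. It is a *hit* if, in addition, $Y_i\in\Gamma_i$ for every $i\in I$.

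An active sample determines $\chi_i$, $f_i(Y_i)$, and whether $Y_i\in\Gamma_i$. Indeed, in types 2 and 4 it determines all the symbols. In types 1 and 3, the only symbol it may miss is $a_v$, and both $f_i$ and $\Gamma_i$ are invariant along $\ell_v$.

Let
$$\rho=\prod_{i\in I}(R')^{-\#\text{pinned}(i)}\,s^{-\#\text{free}(i)}.$$
The chosen state forces $\xi_{i,o}\in E_o$ on every pinned mode. Hence, given a good $\sigma$ for which the points $\xi_i$, $i\in I$, have the chosen states, the sample is active with probability exactly $\rho$. By (5), at any fixed seed,
$$\Pr(\text{active})\le\rho,\qquad \Pr(\text{hit})\ge\rho\,\bar z(\omega), \tag{11}$$
with equality in the second relation when $I=[t]$.

*Separation.* Draw $K\le2^{O(k^6)}$ independent samples. Call them *separated* if the following holds for every $i\in I$ and every $\xi\in[s]^h$.

- If $i$ has type 1, the samples that fit $\xi$ in factor $i$ have distinct values of $a_*(\xi)$.
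- If $i$ has type 2 with state $\{v\}$, these samples have distinct values of $a_v(\xi)$.

Suppose that one sample fits $\xi$, and let $D=D(\xi)$ for that sample. In either case, $g_D(\xi)$ is a component of the symbol in question, and its value is light by Lemma 3. An independent sample fits $\xi$ and reproduces this value with probability at most $2^{-k^8}$. Separation therefore fails with probability at most $tK^2s^h2^{-k^8}=o(1)$.

In each part below, we define a test from $K$ samples so that each relevant $\omega_j$ passes with probability at least $0.8$. By Markov's inequality, at least half of the relevant indices pass with probability at least $0.6$. We fix samples for which this happens. In parts (b) and (c), we also require them to be separated. The test has a description of length $(K+1)L$, so (10) gives
$$\tau\lesssim r\Pr\nolimits_\omega(\omega\in\mathcal T)+K. \tag{12}$$
Write $n_{\rm act}$ and $n_{\rm hit}$ for the numbers of active samples and hits at a seed.

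*Part (a).* Take $I=[t]$, but omit the free modes of factors of type 2. Hits are still determined, because $\Gamma_i$ is invariant along $\ell_v$, and (11) still holds. By (3) and (4), $1/\rho\lesssim M^{\beta|I_1|}$.

Take $K=\lceil100L/(\rho\delta')\rceil$ and use the test $n_{\rm hit}\ge L$. At a relevant seed, $n_{\rm hit}$ is binomial with mean at least $100L$. The seed passes with probability at least $0.9$ by Chebyshev's inequality.

Now fix the samples and draw a fresh seed. Given the points, each $Y_i$ of an active sample is uniform, modulo $\ell_v$ where applicable, and different factors are independent. So a given sample is a hit with probability at most
$$\prod_is^{-\#\text{pinned}(i)-\#\text{free}(i)}\frac{|\Gamma_i|}{M}=\rho\prod_i\Big(\frac{R'}s\Big)^{\#\text{pinned}(i)}\frac{|\Gamma_i|}{M}\lesssim\rho\prod_iw_i .$$
By Markov's inequality, the test has probability $\lesssim K\rho\prod_iw_i\lesssim\prod_iw_i/\delta'$. Now (12) gives (a).

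*Part (b).* Use the given set $I$, so that $1/\rho\lesssim M^{\beta|I|}$. Take $K=\lceil100L/(\rho\delta')\rceil$ and the test
$$n_{\rm hit}\ge\frac{\delta'}{50}\,n_{\rm act}+L .$$
At a relevant seed, each of the bounds $n_{\rm hit}\ge K\rho\delta'/2$ and $n_{\rm act}\le10K\rho$ holds with probability at least $0.9$, by (11). Together they imply that the seed passes.

Fix separated samples, and condition on the points of a fresh seed. In every factor of $I$, the active samples have distinct values of $a_*$. They therefore use disjoint entries of the functions $H_{i,u}$. So they are hits independently, each with the same probability, which is at most $4^t\Lambda_I^{-2}\le\delta'/100$. By (9), the test has probability at most $e^{-L}=o(1/r)$. Now (12) gives (b).

*Part (c).* Take $I=[t]$ with all the modes in Table 2, so that $1/\rho\lesssim\prod_iC_i$. Take $K=\lceil200L\delta'/(\rho\delta^2)\rceil$.

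For each sample, put $W=\Lambda^{-1}\prod_i\chi_if_i(Y_i)$ if it is a hit, and $W=0$ otherwise. Then $|W|\le1$. Summing over the samples, use the test
$$\Big(\sum W\Big)^2>2L\,n_{\rm hit}.$$
At a relevant seed, $\mathbb EW=\rho z(\omega_j)$ and $\mathbb EW^2\le\Pr(\text{hit})\le2\rho\delta'$. Hence each of the bounds $|\sum W|\ge K\rho\delta/2$ and $n_{\rm hit}\le20K\rho\delta'$ holds with probability at least $0.9$. Together they imply that the seed passes, since $(K\rho\delta/2)^2\ge50LK\rho\delta'$.

Fix separated samples and a factor $i$ of type 1 or 2. In type 1, reveal all of a fresh seed except the sign function of factor $i$. In type 2, reveal all of it except $H_{i,v}$. In both cases the set of hits is now determined.

By separation, the values $W$ of the hits are conditionally independent. They have mean zero, because the signs are uniform in type 1 and $\mathsf A_vf_i=0$ in type 2. By Hoeffding's inequality, the test has probability at most $2e^{-L}=o(1/r)$. Now (12) gives (c). ∎

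### S.6. Proof of Proposition 2

Assume the conclusions of Lemmas 2 and 4. It suffices to consider $y=-\mu$ for a pseudo-distribution $\mu$. By (6), Lemma 3 and the bound $|\varphi|\le\sqrt M$,
$$(Q^Ty)_j=\sum_{\text{patterns}}\Lambda z(\omega_j)+O\big(M^{t/2}2^{-\Omega(\sqrt L)}\big).$$
The error term is negligible, and the number of patterns is $\lesssim1$. So we may fix one pattern and bound $\sum_j|\Lambda z(\omega_j)|^q$.

Since $\Lambda\lesssim r$, the indices with $|z(\omega_j)|<2r^{-2}$ contribute $\lesssim1$. The other indices fall into $O(\log^2r)$ classes of the form
$$\delta\le|z(\omega_j)|<2\delta,\qquad \delta'\le\bar z(\omega_j)<2\delta',$$
with $\delta,\delta'$ as in Lemma 4. It therefore suffices to prove
$$\tau\delta^q\Lambda^q\lesssim M^{t\zeta+1}. \tag{13}$$

Suppose first that some $I\subseteq I_1$ satisfies
$$\tau\delta'\lesssim M^{\beta|I|},\qquad \delta'\lesssim M\Lambda_I^{-2}. \tag{14}$$
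Using $\lambda_i^2\le4M$, $2-q=2\theta$ and (2), we obtain
$$\tau\delta^q\Lambda^q\le(\tau\delta')(\delta')^{q-1}\Lambda^q\lesssim M\prod_{i\in I}\big(M^\beta\lambda_i^{2-q}\big)\prod_{i\notin I}\lambda_i^q\lesssim M^{t\zeta+1},$$
as required.

If $\delta'\ge100\cdot4^t\Lambda_{I_1}^{-2}$, take an inclusion-minimal $I\subseteq I_1$ with $\delta'\ge100\cdot4^t\Lambda_I^{-2}$. It is nonempty because $\delta'\le1$. Lemma 4(b) gives the first bound in (14). Minimality and $\lambda_i^2\le4M$ give the second.

We may thus assume that $\delta'\lesssim\Lambda_{I_1}^{-2}$. If the first term in Lemma 4(a) is the larger one, then (14) holds with $I=I_1$. The remaining case is
$$\tau\delta'\lesssim\prod_i\hat w_i,\qquad \hat w_i:=M^{\beta+2\gamma}w_i. \tag{15}$$

For factors of types 3 and 4, we claim that
$$1\lesssim\hat w_i,\qquad \hat w_i\lambda_i^q\lesssim M^\zeta. \tag{16}$$
In type 3, we have $\hat w_i=M^{2\gamma}\lambda_i^{-2}$ and $\lambda_i^2=M^{1+o(1)}$. So (16) follows from $2\gamma\ge1$ and $\zeta=2\gamma-\theta$. In type 4, we have $\hat w_i=M^\zeta\lambda_i^{-2}$. So (16) follows from $\zeta\ge1$ and $1\le\lambda_i^2\le4M$.

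If all factors have type 3 or 4, then (13) follows from $\delta^q\le\delta'$, (15) and (16). Otherwise, Lemma 4(c) applies. The identity
$$\tau\delta^q=(\tau\delta')^\theta\,(\tau\delta^2/\delta')^{1-\theta}\,(\delta')^{q-1}$$
then gives
$$\tau\delta^q\Lambda^q\lesssim\Lambda_{I_1}^{2-2q}\prod_i\hat w_i^{\,\theta}\,C_i^{1-\theta}\lambda_i^q .$$
We bound the right-hand side one factor at a time.

- A factor of type 1 contributes
$$(M^{\beta+2\gamma}\lambda_i^{-2})^\theta M^{\beta(1-\theta)}\lambda_i^{2-q}=M^{\beta+2\theta\gamma}=M^\zeta .$$
- A factor of type 2 contributes
$$M^{2\theta\gamma+\theta-\theta^2}\lambda_i^{2q-2}\lesssim M^{2\theta\gamma+1-\theta-\theta^2}\le M^\zeta,$$
by $q-1=1-2\theta$ and the definition of $\beta$.
- A factor of type 3 or 4 contributes $\hat w_i^{\,\theta}\lambda_i^q\lesssim\hat w_i\lambda_i^q\lesssim M^\zeta$, by (16).

This proves (13). ∎

### S.7. Proof of Theorem 1

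Choose $t>4/\epsilon$. By Propositions 1 and 2, with probability $1-o(1)$ we have
$$\mathrm{OPT}\ge r^{1/q}/M\ \text{ if $\Psi$ is satisfiable},\qquad \mathrm{OPT}\le M^{(t\zeta+2)/q}\ \text{ otherwise}.$$
Since $\beta+2\gamma-\zeta=q\gamma$, the quotient of the two bounds is at least $M^{t\gamma-3}$. By (2) and $r\ge M^t$,
$$r^{\alpha(q)-\epsilon}\le2M^{t\gamma-4}<M^{t\gamma-3}.$$
An algorithm with ratio $r^{\alpha(q)-\epsilon}$ would thus distinguish the two cases with probability at least $2/3-o(1)$. If it ran in polynomial time, the total time would be $2^{O(Lk^9/2^k)}$. Because $2^k$ exceeds every fixed power of $\log L$, this is $2^{o(m')}$, contradicting the randomized ETH.

It remains to check the restrictions on the data. The coefficients of (5) lie in $\{0,\pm1\}$, and $\log N\le L=r^{o(1)}$. Expanding $F$ shows that $P^T\varphi$ is integer-valued, and its absolute value is at most $M$. Multiplying $Q$ by $P^{Tt}$ preserves the gap and gives integer entries bounded by $M^t\le r$. ∎

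### S.8. Proof of Theorem 2

Problem (8) is feasible, with $y_0\in\mathcal C$, $Y=0$ and $\eta=0$. Its constraints imply
$$\|w_i\|_2\le2(e_i-a_i^Ty_0)\qquad\text{for all }i. \tag{17}$$
In particular, $y_0\in\mathcal C$ and $\|\eta\|_2\le2$. The vectors $a_i$ span $\mathbb R^m$, so $Y$ is bounded as well. Hence (7) and (8) have optimal solutions with a common value $v^*$.

*Running time.* Let $X=\|Zg\|_1$. Then $\mathbb EX\ge\mathbb E\,g^TZg=\operatorname{Tr}Z$. The Khintchine and Minkowski inequalities give $\mathbb EX^2\le2(\mathbb EX)^2$. By the Paley–Zygmund inequality, $X\ge\frac12\operatorname{Tr}Z$ with probability at least $1/8$. By Hoeffding's inequality, the other conditions of Step 1 fail with probability at most $2(N+1)e^{-H^2/2}\le1/16$. So Step 1 needs at most 16 draws in expectation.

*The scenarios $\pm u$.* All candidates lie in the unit $\ell_p$-ball, since $u_i\in\mathcal D$ and $p>2$. Put
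$$y_\pm=y_0\pm\frac{Yg}{2H},\qquad \vartheta_\pm=1\pm\frac{\eta^Tg}{2H}.$$
By (17) and Step 1, $a_i^Ty_\pm\le\vartheta_\pm e_i$ for all $i$. The case $i=0$ gives $\vartheta_\pm\ge0$. As $\mathcal C$ is bounded, $y_\pm\in\vartheta_\pm\mathcal C$. Consequently,
$$(b_0\pm Qu)^Ty_\pm\le\vartheta_\pm V(\pm u).$$
Averaging the two inequalities gives
$$V(u^*)\ge b_0^Ty_0+\frac{u^TZg}{2H}\ge b_0^Ty_0+\kappa\operatorname{Tr}Z=v^*.$$

*The scenarios $u_i$.* Let $y\in\mathcal C$, and put $s_i=e_i-a_i^Ty\ge0$ and $G=V(u^*)-b_0^Ty$. The equations in (7) give
$$\sum_i\lambda_is_i=v^*-b_0^Ty\le G,\qquad \kappa Q^Ty=\sum_{i:\lambda_i>0}\lambda_is_iu_i .$$
Moreover, $u_i^TQ^Ty\le V(u_i)-b_0^Ty\le G$. Taking the inner product of the second equation with $Q^Ty$ yields $\kappa\|Q^Ty\|_2^2\le G^2$. Since $G\ge0$,
$$V(u^*)\ge b_0^Ty+\sqrt\kappa\,r^{1/2-1/q}\,\|Q^Ty\|_q .$$
Maximizing over $y\in\mathcal C$ proves the theorem with $\varrho=\kappa^{-1/2}r^{1/q-1/2}=O(r^{1/(2q)}\log^{1/4}N)$. ∎
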